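\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Un}{\mathrm{Un}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\pos}[1]{\left[#1\right]^{+}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\Itot}{I_{\mathrm{tot}}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Collapse onto MMI: when nonnegativity fixes the partial information decomposition of random source groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The lattice equations of partial information decomposition (PID) leave doubly exponentially many parameters free. For two sources, nonnegativity confines the decomposition to a segment that runs from the feature-importance method Hi-Fi, with zero overlap of redundancy and synergy, to minimum mutual information (MMI), with maximal overlap. We show that for random groups of sources in a large system this freedom can disappear, assuming only that the atoms of the one distribution at hand are nonnegative. For every distribution with finite total information, the expected unique information between two independent random groups of equal density, averaged over that density, is at most a sum of Hi-Fi unique informations on random windows of width $w$, plus $\sqrt w$ times the total information. The exponent $1/2$ is optimal. For sequences of systems with bounded total information, this unique information vanishes under every nonnegative PID of all random conditional subsystems if and only if the Hi-Fi sums vanish. Such a collapse is typical of Gaussian systems with a target of fixed dimension. Let the covariance be a Wishart draw around any well-conditioned matrix without dominant sources, with degrees of freedom proportional to the dimension and at least twice as large. Then every nonnegative PID agrees asymptotically with MMI on a random partition into groups of fixed positive densities, and it puts vanishing mass on atoms with a bounded degree of synergy. For an additive model of $n$ independent sources, which itself admits zero overlap on all pairs, the Gaussian system estimated from $N\ge2(n+1)$ observations collapses exactly when $N=o(n^2)$.
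\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When many variables carry information about a target, we would like to know how much of it they share and how much becomes available only when they are combined. Partial information decomposition (PID)~\cite{WB} answers with one atom for each pattern of access. Shannon's quantities give $2^n-1$ equations for a doubly exponential number of atoms, so a measure of redundancy has to be chosen. The proposed measures disagree~\cite{Landscape}, and several of the properties asked of them are incompatible~\cite{Rauh,Matthias,Lyu}. This has directed attention to conclusions that hold for every measure, such as the combinations of atoms that the equations fix exactly~\cite{Gutknecht}. It is natural to expect that the larger the system, the smaller the part of its decomposition that is determined in this way.

Van Santen, Rosseel and Marinazzo~\cite{VRM} study all nonnegative solutions of the equations for one distribution, without axioms that relate different distributions. For two sources the solutions form a segment~\cite{GK}, which they parameterize by the overlap of redundancy and synergy. The information-theoretic version of Hi-Fi~\cite{HiFi} is its zero-overlap end and minimum mutual information (MMI) is the other end. The position on the segment is not identified by the three Shannon terms, and they propose zero overlap as the cautious default for claims of synergy. They also find that further sources can force overlap. Zero overlap on all pairs that Hi-Fi examines was infeasible in 21--100\% of their random three- and four-source distributions, and the median forced overlap reached a third of the total information in four-source Gaussian systems. This leaves open how much overlap is forced when the number of sources is large.

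We show that it can be all of it. We measure the distance to MMI by the unique information that one random group of sources has relative to another (Sec.~\ref{sec:setup}). For every distribution and every nonnegative PID, we bound this distance by Hi-Fi's own unique informations, computed with a small random set of partners on top of a random conditioning set (Theorem~\ref{thm:main}). For sequences of systems with bounded total information, the vanishing of these quantities is necessary and sufficient for the collapse of all random conditional subsystems (Theorem~\ref{thm:criterion}). Thus a statistic computed at one end of the segment tells us when only the other end is available.

We then prove that collapse is typical of Gaussian systems (Sec.~\ref{sec:gauss}). Start from any well-conditioned covariance matrix with a target of fixed dimension and no dominant source, and replace it by the sample covariance of $N$ observations, with $N$ proportional to the dimension and at least twice as large. The change is arbitrarily small in operator norm if the proportionality constant is large. Yet every nonnegative PID of the new system has asymptotically maximal overlap on random disjoint groups of fixed positive density, and almost all of its mass lies on synergy of unbounded degree (Theorem~\ref{thm:wishart} and Corollary~\ref{cor:gauss}). For an additive model of independent sources we locate the transition: collapse occurs exactly when $N=o(n^2)$ (Theorem~\ref{thm:additive}). Section~\ref{sec:discussion} discusses what such identified values mean.

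The closest earlier uniqueness result is that of Barrett~\cite{Barrett}. For Gaussian variables with a scalar target, he showed that MMI is the only nonnegative bivariate PID whose redundancy depends on the source--target marginals alone. That assumption relates different distributions, and his conclusion does not extend to vector targets~\cite{Barrett,Kolchinsky}. We make no such assumption, and our conclusion is asymptotic and concerns random groups. Wishart systems are known to be dominated by net synergy in the O-information~\cite{Dark}, which does not determine the overlap. Our main tool is the isoperimetric inequality of Margulis and Talagrand~\cite{Margulis,Talagrand}. The guiding idea, that a monotone Boolean function without influential coordinates has a sharp threshold, comes from the same literature~\cite{Friedgut} and has been used in coding theory~\cite{Kudekar}. That large Gaussian models tend to have some very small partial correlations is known from work on faithfulness~\cite{Uhler}.

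\section{Nonnegative PIDs on random groups}
\label{sec:setup}

\subsection{The lattice equations and the overlap}

Let $Y$ be a target and $X_1,\dots,X_n$ the sources. Information is measured in nats. For $A\subseteq[n]$ and $i\notin A$ we write
\begin{equation}
f(A)=I(Y;X_A),\qquad \Phi_i(A)=f(A\cup i)-f(A)=I(Y;X_i\mid X_A),
\end{equation}
and we assume that $\Itot=f([n])$ is finite. A node $\alpha$ of the redundancy lattice is a nonempty antichain of nonempty subsets of $[n]$. Let $\chi_\alpha(A)=1$ if $A$ contains a member of $\alpha$, and $\chi_\alpha(A)=0$ otherwise. The $\chi_\alpha$ are exactly the nonconstant nondecreasing Boolean functions of $A$. Following Ref.~\cite{VRM}, a \emph{nonnegative PID} is any $\pi\ge0$ with
\begin{equation}
f(A)=\sum_\alpha\pi(\alpha)\chi_\alpha(A)\qquad\text{for all }A\subseteq[n],
\label{eq:lattice}
\end{equation}
and $\mathcal P$ denotes the set of these solutions. Only $f$ enters, so everything in Secs.~\ref{sec:setup} and~\ref{sec:distance} holds for any nondecreasing set function with $f(\emptyset)=0$.

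The redundancy of groups $A^1,\dots,A^m\subseteq[n]$ is
\begin{equation}
I_\cap(A^1,\dots,A^m)=\sum_\alpha\pi(\alpha)\prod_{l=1}^m\chi_\alpha(A^l)\le\min_lf(A^l),
\label{eq:red}
\end{equation}
and $\Un_{A,A'}=f(A)-I_\cap(A,A')$ is the unique information of $A$ relative to $A'$. We use the layer-cake construction of Ref.~\cite{VRM}. If $f=\sum_kh_k$ with each $h_k$ nondecreasing and $h_k(\emptyset)=0$, then writing $h_k=\int_0^\infty\one[h_k>t]\,dt$ gives a member of $\mathcal P$ with
\begin{equation}
I_\cap(A^1,\dots,A^m)=\sum_k\min_lh_k(A^l).
\label{eq:cake}
\end{equation}
A single piece gives MMI, which attains the bound in Eq.~\eqref{eq:red}.

For disjoint groups $A,A'$ the overlap is $\delta=I_\cap(A,A')-\pos{f(A)+f(A')-f(A\cup A')}$. It lies between $0$ (Hi-Fi) and
\begin{equation}
\dmax=\min\{I(Y;X_A),\,I(Y;X_{A'}),\,I(Y;X_A\mid X_{A'}),\,I(Y;X_{A'}\mid X_A)\}
\label{eq:dmax}
\end{equation}
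(MMI)~\cite{VRM}. When $\dmax>0$, the position on the segment is $\lambda=\delta/\dmax$. The difference $\dmax-\delta$ equals $\min\{f(A),f(A')\}-I_\cap(A,A')$.

\subsection{Random groups}

Give the sources independent labels, uniform on $[0,1]$, and let $A_p$ be the set of sources with label at most $p$. A \emph{random group of density $p$} is a set distributed like $A_p$. Put $F(p)=\E f(A_p)$ and $G_\alpha(p)=\E\chi_\alpha(A_p)$. Both are nondecreasing polynomials, and differentiation gives
\begin{equation}
(1-p)F'(p)=\E\sum_{i\notin A_p}\Phi_i(A_p).
\label{eq:russo}
\end{equation}

\begin{definition}[Collapse]
For two independent random groups $A,A'$ of density $p$, let
\begin{equation}
\Delta(p)=\max_{\pi\in\mathcal P}\E\,\Un_{A,A'}=\max_{\pi\in\mathcal P}\sum_\alpha\pi(\alpha)\,G_\alpha(p)\,[1-G_\alpha(p)].
\label{eq:Delta}
\end{equation}
A sequence of systems \emph{collapses at density $p$} if $\Delta(p)\to0$.
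\end{definition}

The PID is chosen before the groups are drawn. Although $\Delta$ refers to two groups, it controls redundancy of every order. It also controls two notions of the order of an atom. The \emph{threshold} $p_\alpha$ is the solution of $G_\alpha(p_\alpha)=1/2$. The \emph{degree of synergy} $\deg\alpha$ is the size of the smallest member of $\alpha$~\cite{Ehrlich}.

\begin{proposition}[Consequences of collapse]
\label{prop:conseq}
Let $\pi\in\mathcal P$ and $0<p\le1$.
\begin{enumerate}
\item[(i)] Let $A^1,\dots,A^m$ be random groups with any joint law, the smallest of whose densities is $p$. Then
\[
0\le\E\Big[\min_lf(A^l)-I_\cap(A^1,\dots,A^m)\Big]\le2(m-1)\Delta(p).
\]
\item[(ii)] $\big|\sum_{\alpha:\,p_\alpha\le p}\pi(\alpha)-F(p)\big|\le2\Delta(p)$.
\item[(iii)] $\sum_{\alpha:\,\deg\alpha\le k}\pi(\alpha)\le F(p)+p^{-k}\Delta(p)$ for every $k\ge1$.
\end{enumerate}
\end{proposition}

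\begin{proof}
Write $G=G_\alpha(p)$ and note that $\min(G,1-G)\le2G(1-G)$.

(i) Let $A^1$ have density $p$. The difference is at most $f(A^1)-I_\cap$, the mass of the nodes with $\chi_\alpha(A^1)=1$ and $\chi_\alpha(A^l)=0$ for some $l>1$. For one $l$ this event has probability at most $\min(G,1-G)$, because $A^l$ has density at least $p$. Sum over $l$ and $\alpha$.

(ii) We have $F(p)=\sum_\alpha\pi(\alpha)G$ and $|\one[G\ge1/2]-G|=\min(G,1-G)$.

(iii) If $\deg\alpha\le k$, then $G\ge p^k$, so $1\le G+p^{-k}G(1-G)$. Sum against $\pi$.
\end{proof}

\subsection{Hi-Fi on a window}

Hi-Fi defines the unique information of a driver as its smallest conditional information over the subsets of an environment~\cite{HiFi,VRM}. We use it with a fixed conditioning set $B$ and the environment $B'\setminus B$, which we call the window.

\begin{definition}[Windowed unique information]
For $B\subseteq B'$, $i\notin B'$ and $0\le p<q\le1$, let
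\begin{equation}
U_i(B,B')=\min_{B\subseteq Z\subseteq B'}\Phi_i(Z),\qquad \Ub(p,q)=\E\sum_{i\notin A_q}U_i(A_p,A_q).
\end{equation}
\end{definition}

Suppose that $\chi_\alpha(B\cup i)=1$ and $\chi_\alpha(B')=0$. By monotonicity, $\chi_\alpha(Z\cup i)-\chi_\alpha(Z)=1$ for every $Z$ between $B$ and $B'$, so the atom of $\alpha$ is counted in every such $\Phi_i(Z)$. Hence every $\pi\in\mathcal P$ satisfies
\begin{equation}
\sum_\alpha\pi(\alpha)\,\one\big[\chi_\alpha(B\cup i)=1,\ \chi_\alpha(B')=0\big]\le U_i(B,B').
\label{eq:pivotal}
\end{equation}
For $B=\emptyset$ this reads $\Un_{i,B'}\le U_i(\emptyset,B')$, the mechanism behind condition (M) of Ref.~\cite{VRM}. It limits the atoms that one source can switch on throughout a window. The next section shows that, up to an error controlled by the width of the window, these atoms account for all unique information between random groups.

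\section{The distance to MMI}
\label{sec:distance}

\subsection{An inequality for every distribution}

The following lemma is a weak form of Talagrand's inequality~\cite{Talagrand}. We include the standard inductive proof (see also Ref.~\cite{BG}) to have an explicit constant.

\begin{lemma}[Talagrand~\cite{Talagrand}]
\label{lem:tal}
Let $\chi$ be a nondecreasing Boolean function of $A\subseteq[n]$ and let $G=\E\chi(A_p)$. Let $s(A)$ be the number of $i\notin A$ with $\chi(A)=0$ and $\chi(A\cup i)=1$. Then $G(1-G)\le\sqrt p\;\E\sqrt{s(A_p)}$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For $n\ge1$ let $\chi_0\le\chi_1$ be the restrictions of $\chi$ to the sets without and with the source $n$. Let $s_0,s_1$ be their counts and $G_0\le G_1$ their means, and put $g_k=G_k(1-G_k)$ and $t=G_1-G_0$. Then $s=s_0+(\chi_1-\chi_0)^2$ on the sets without $n$, and $s=s_1$ on the others. Convexity of the Euclidean norm and the induction hypothesis give
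\[
\sqrt p\;\E\sqrt s\ge(1-p)\sqrt{g_0^2+pt^2}+pg_1 .
\]
On the other hand $G(1-G)=(1-p)(g_0+pt^2)+pg_1$. It remains to see that $(g_0+pt^2)^2\le g_0^2+pt^2$. This follows from $2g_0+pt^2\le2G_0(1-G_0)+(1-G_0)^2\le1$.
\end{proof}

\begin{theorem}[Hi-Fi bounds the distance to MMI]
\label{thm:main}
For every distribution with $\Itot<\infty$ and all $0\le p<q\le1$,
\begin{equation}
\Delta(p)\le\sqrt p\,\Big[\Ub(p,q)+\sqrt{(1-p)F'(p)\,\big(F(q)-F(p)\big)}\,\Big].
\label{eq:main}
\end{equation}
Consequently, for every $0<w<1$,
\begin{equation}
\int_0^1\Delta(p)\,dp\le\int_0^{1-w}\Ub(p,p+w)\,dp+\sqrt w\,\Itot .
\label{eq:integrated}
\end{equation}
\end{theorem}

\begin{proof}
Fix $\pi\in\mathcal P$, put $B=A_p$ and $B'=A_q$, and let $s_\alpha=s_\alpha(B)$ be the count of Lemma~\ref{lem:tal} for $\chi_\alpha$. It is an integer and it vanishes unless $\chi_\alpha(B)=0$, so
\begin{equation}
\sqrt{s_\alpha}\le s_\alpha\,\one[\chi_\alpha(B')=0]+\sqrt{s_\alpha}\,\big(\chi_\alpha(B')-\chi_\alpha(B)\big).
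\label{eq:split}
\end{equation}
We sum against $\pi$ and take expectations.

The first term on the right counts the sources $i$ with $\chi_\alpha(B\cup i)=1$ and $\chi_\alpha(B')=0$. These sources lie outside $B'$. By Eq.~\eqref{eq:pivotal}, the term contributes at most $\Ub(p,q)$.

For the second term we apply the Cauchy--Schwarz inequality jointly in $\alpha$ and the labels. Equation~\eqref{eq:lattice} gives $\sum_\alpha\pi(\alpha)s_\alpha=\sum_{i\notin B}\Phi_i(B)$, whose mean is $(1-p)F'(p)$. The difference $\chi_\alpha(B')-\chi_\alpha(B)$ equals its square, and its sum against $\pi$ has mean $F(q)-F(p)$. Lemma~\ref{lem:tal} and Eq.~\eqref{eq:Delta} now give Eq.~\eqref{eq:main}.

Take $q=p+w$ and integrate over $p\le1-w$. We have $p(1-p)\le1/4$, $\int F'\le\Itot$ and $\int_0^{1-w}[F(p+w)-F(p)]\,dp\le w\Itot$. By Cauchy--Schwarz, the square-root term contributes at most $\sqrt w\,\Itot/2$. The range $p>1-w$ contributes at most $w\Itot/4$, since $\Delta\le\Itot/4$.
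\end{proof}

\begin{example}[The exponent $1/2$ is optimal]
\label{ex:sharp}
Divide the sources into blocks of even size $m$. In each block, share independent secrets of equal size by threshold schemes~\cite{Shamir} with thresholds $2,4,\dots,m$, and let $Y$ consist of all the secrets. In units of one secret, $f(A)$ is the sum over the blocks of $\lfloor|A\cap\text{block}|/2\rfloor$, and $\Itot=n/2$. The PID with one atom per secret has $\E\,\Un_{A,A'}$ of order $\Itot/\sqrt m$ for $1/4\le p\le3/4$, by the fluctuations of a binomial count. If the window meets the block of $i$, the count in that block can be made even, and $U_i=0$. Hence $\Ub(p,p+w)\le n(1-w)^{m-1}$. For $w=2\ln m/m$ this is $O(\Itot/m^2)$. So Eq.~\eqref{eq:integrated} fails if $\sqrt w$ is replaced by a constant times $w^{1/2+\epsilon}$, for any $\epsilon>0$.
\end{example}

\subsection{A necessary and sufficient condition}

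For $p<q$, the \emph{conditional subsystem} of the window has the sources $W=A_q\setminus A_p$ and the set function $Z\mapsto I(Y;X_Z\mid X_{A_p})$. Let $D(p,q)$ be the expectation, over the window, of $\int_0^1\Delta(t)\,dt$ computed for this subsystem. The case $(p,q)=(0,1)$ is the whole system.

\begin{theorem}[Criterion for collapse]
\label{thm:criterion}
For a sequence of systems with bounded $\Itot$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Ub(p,q)\to0$ for all $0\le p<q\le1$;
\item[(b)] $D(p,q)\to0$ for all $0\le p<q\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a) and put $r_t=p+t(q-p)$. Given $A_p$ and $A_q$, the labels in $W$ are independent and uniform on $(p,q]$, so $A_{r_t}\setminus A_p$ is a random group of density $t$ in the subsystem. The windowed sums of the subsystem run over fewer sources than those of the whole system. Hence Eq.~\eqref{eq:integrated} gives
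\[
D(p,q)\le\int_0^{1-w}\Ub(r_t,r_{t+w})\,dt+\sqrt w\,\Itot .
\]
For $r\le x\le r'$ we have $U_i(A_r,A_{r'})\le\Phi_i(A_x)$, so $\Ub(r,r')\le F'(x)$ by Eq.~\eqref{eq:russo}. Averaging over $x$ gives $\Ub(r,r')\le\Itot/(r'-r)$. The integrand is therefore bounded for fixed $w$, and the integral tends to zero by dominated convergence. Letting $w\to0$ proves (b).

For the converse we use the PID of Ref.~\cite[Theorem~1(ii)]{VRM}. For $i\in W$ put $u_i=U_i(A_p,A_q\setminus i)$. Subtracting $\sum_{i\in Z}u_i$ from the set function of the subsystem leaves it nondecreasing. By Eq.~\eqref{eq:cake}, the subsystem has a nonnegative PID with mass at least $u_i$ on each node $\{\{i\}\}$, so its $\Delta(t)$ is at least $t(1-t)\sum_{i\in W}u_i$. The value $U_i(A_p\setminus i,A_q\setminus i)$ is independent of the label of $i$. For $q<1$ it follows that $\E\sum_{i\in W}u_i=\frac{q-p}{1-q}\Ub(p,q)$, and thus $D(p,q)\ge(q-p)\Ub(p,q)/6$. Finally, $\Ub(p,1)=0$.
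\end{proof}

\subsection{What does not collapse}

Theorem~\ref{thm:criterion} produces unique information in a subsystem. To produce it in the whole system, it is enough that the conditional informations stay away from zero near typical groups.

\begin{proposition}[Stable groups]
\label{prop:stable}
Let $\mu>0$, let $1\le r\le n$ be an integer, and put $\gamma=\mu r/2$. Call $A$ \emph{stable} if $\Phi_j(Z)\ge\mu$ whenever $|Z\triangle A|\le r$ and $j\notin Z$. There is one $\pi\in\mathcal P$ such that all stable $A,A'$ satisfy
\begin{equation}
\Un_{A,A'}\ge\frac{|A\setminus A'|}{n}\Big(\gamma-|f(A)-f(A')|-\gamma\,\frac{\big||A|-|A'|\big|}{n}\Big).
\label{eq:stable}
\end{equation}
\end{proposition}

\begin{proof}
We may assume that a stable set exists. Let $\varphi(Z)=\pos{1-\mathrm{dist}(Z)/r}$, where $\mathrm{dist}$ is the Hamming distance to the nearest stable set, and define
\[
h_i(Z)=\frac1n\Big[f(Z)+\gamma\Big(\one[i\in Z]-\frac{|Z|}{n}\Big)\varphi(Z)\Big],\qquad i\in[n].
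\]
Then $\sum_ih_i=f$ and $h_i(\emptyset)=0$.

We check that $h_i$ does not decrease when a source $j$ is added to $Z$. This is clear if $\varphi$ vanishes at both $Z$ and $Z\cup j$. Otherwise $\mathrm{dist}(Z)\le r$, so $f$ grows by at least $\mu$. The factor in parentheses lies in $[-1,1]$ and drops by at most $1/n$, while $\varphi$ lies in $[0,1]$ and changes by at most $1/r$. Their product drops by at most $2/r$, and $2\gamma/r=\mu$.

Equation~\eqref{eq:cake} now gives a nonnegative PID with $\Un_{A,A'}=\sum_i\pos{h_i(A)-h_i(A')}$. Keep the terms with $i\in A\setminus A'$ and use $\varphi(A)=\varphi(A')=1$.
\end{proof}

\section{Gaussian systems}
\label{sec:gauss}

\subsection{Canceling a source}

Let the sources be scalar, let $Y\in\mathbb R^d$, and let $(Y,X_1,\dots,X_n)$ be Gaussian with covariance $\Sigma$. We call $\Sigma$ \emph{$\kappa$-conditioned} if its eigenvalues lie in $[1/\kappa,\kappa]$. Principal submatrices and conditional covariance matrices inherit this property. Write $v_j(B)=\Cov(Y,X_j\mid X_B)\in\mathbb R^d$. For a $\kappa$-conditioned $\Sigma$ and disjoint $A,B$,
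\begin{equation}
\Phi_j(B)\le\frac{\kappa^2}{2}|v_j(B)|^2,\qquad
I(Y;X_A\mid X_B)\ge\frac1{2\kappa^2}\sum_{j\in A}|v_j(B)|^2,\qquad
\sum_{j\notin B}|v_j(B)|^2\le d\kappa^2 .
\label{eq:gaussfacts}
\end{equation}
The first two follow from the log-determinant formula, with $\ln(1+x)\le x$ and $-\ln\det(\mathrm{Id}-M)\ge\mathrm{tr}\,M$. The third bounds the norms of $d$ rows of the conditional covariance matrix.

Conditioning on a further source $j$ shifts $v_i$ by a multiple of $\Cov(X_i,X_j\mid X_B)\,v_j(B)$. If many weak partners are available in every direction, a suitable selection of them cancels $v_i$. Fix $B$ and $i\notin B$, and put $a_j=\Cov(X_i,X_j\mid X_B)$ and $b_j=v_j(B)$. Given scales $a,b>0$, a constant $L\ge1$ and a unit vector $u\in\mathbb R^d$, call $j\notin B\cup i$ a \emph{$u$-partner} if
\begin{equation}
a\le|a_j|\le La,\qquad |b_j|\le Lb,\qquad \sgn(a_j)\,\langle u,b_j\rangle\ge b .
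\label{eq:partner}
\end{equation}

\begin{lemma}[Cancellation]
\label{lem:cancel}
Let $\Sigma$ be $\kappa$-conditioned and let $W$ be disjoint from $B\cup i$. Suppose that for every unit vector $u$ the set $W$ contains at least $m$ sources that are $u$-partners. If $|v_i(B)|\le mab/(72\kappa^5L^2)$, then
\[
U_i(B,B\cup W)\le\tfrac12\kappa^2\,\big(64\kappa^3L^4ab\big)^2 .
\]
\end{lemma}

\begin{proof}
We build a set $Z\subseteq W$ of partners one source at a time, starting from $Z=\emptyset$. Write $v=v_i(B\cup Z)$, and stop as soon as $|v|<64\kappa^3L^4ab$.

Let $S$ be the covariance matrix given $X_B$, and let $a_j^Z,b_j^Z$ be the analogs of $a_j,b_j$ given $X_{B\cup Z}$. Then $a_j-a_j^Z=S_{jZ}S_{ZZ}^{-1}(a_k)_{k\in Z}$, and likewise for each coordinate of $b_j$. Therefore
\[
\sum_{j\in W\setminus Z}|a_j-a_j^Z|^2\le\kappa^4L^2a^2|Z|,\qquad
\sum_{j\in W\setminus Z}|b_j-b_j^Z|^2\le\kappa^4L^2b^2|Z| .
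\]
So at most $8\kappa^4L^2|Z|$ sources in $W\setminus Z$ have $|a_j-a_j^Z|>a/2$ or $|b_j-b_j^Z|>b/2$. As long as $|Z|<m/(9\kappa^4L^2)$, some $u$-partner $j\in W\setminus Z$ for $u=v/|v|$ has neither. We add it to $Z$.

This replaces $v$ by $v-y$, where $y=a_j^Zb_j^Z/\mathrm{Var}(X_j\mid X_{B\cup Z})$. By Eq.~\eqref{eq:partner}, $\langle u,y\rangle\ge ab/(4\kappa)$ and $|y|\le4\kappa L^2ab$. Since we have not stopped,
\[
|v-y|^2\le|v|^2-\frac{|v|ab}{2\kappa}+16\kappa^2L^4(ab)^2\le|v|^2-\frac{|v|ab}{4\kappa}\le\Big(|v|-\frac{ab}{8\kappa}\Big)^2 .
\]
Each step thus lowers $|v|$ by at least $ab/(8\kappa)$, and at least $m/(9\kappa^4L^2)$ steps are available. By the hypothesis on $|v_i(B)|$, the construction stops within these steps. The first bound in Eq.~\eqref{eq:gaussfacts} completes the proof.
\end{proof}

\subsection{Random perturbations of an arbitrary system}

Let $\Sigma_0$ be a covariance matrix of $(Y,X_1,\dots,X_n)$, and let $\Sigma=N^{-1}\sum_{l=1}^N\xi_l\xi_l^{\mathsf T}$ with independent $\xi_l\sim\mathcal N(0,\Sigma_0)$. We study the Gaussian system with covariance $\Sigma$. It can be read as a plug-in estimate of $\Sigma_0$, or as a random population drawn from a Wishart ensemble, as in the simulations of Ref.~\cite{VRM}. The superscript $0$ marks quantities of $\Sigma_0$. To exclude dominant sources we use
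\begin{equation}
\Lambda(p)=\E\sum_{i\notin A_p}\Phi_i^0(A_p)^2 .
\end{equation}
If $d$ is fixed and $\Sigma_0$ is $\kappa_0$-conditioned, then $\sum_i\Phi^0_i(A_p)$ is bounded by Eq.~\eqref{eq:gaussfacts}. So $\Lambda(p)\to0$ says exactly that $\max_i\Phi_i^0(A_p)\to0$ in probability.

\begin{theorem}[Collapse is typical]
\label{thm:wishart}
Let $\Sigma_0$ be $\kappa_0$-conditioned, let $2(n+d)\le N\le Kn$, and let $p\le p_0<1$. Then
\begin{equation}
\E\min\{1,\Delta(p)\}\le C\,\big(\Lambda(p)+1/n\big)^{1/5},
\end{equation}
where the expectation is over $\Sigma$ and $C$ depends only on $d$, $\kappa_0$, $K$ and $p_0$.
\end{theorem}

The proof is in Appendix~\ref{app:wishart}. It shows that the fluctuations of $\Sigma$ supply order $n$ partners in every direction, whatever $\Sigma_0$ is. The constant $K$ is arbitrary, and $\|\Sigma-\Sigma_0\|$ is of order $\sqrt{n/N}$, so the perturbation can be as small as we like.

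\subsection{An additive model and the transition at $N\asymp n^2$}

The \emph{additive model} has independent standard normal $X_1,\dots,X_n,\varepsilon$ and the scalar target
\begin{equation}
Y=n^{-1/2}(X_1+\dots+X_n)+\varepsilon .
\label{eq:additive}
\end{equation}
Its covariance $\Sigma_0$ is $3$-conditioned, and $\Lambda(p)=O(1/n)$ uniformly in $p$.

\begin{theorem}[The transition]
\label{thm:additive}
Let $\Sigma_0$ be the covariance of the additive model and let $N\ge2(n+1)$.
\begin{enumerate}
\item[(i)] For $p\le p_0<1$ we have $\E\min\{1,\Delta(p)\}\le C\,(N/n^2)^{1/5}$, where $C$ depends only on $p_0$.
\item[(ii)] For every $\theta>0$ there is $\gamma_0>0$ with the following property. If $N\ge\theta n^2$ and $p\in(0,1)$ is fixed, then with probability tending to one, some nonnegative PID has an expected redundancy at least $\gamma_0p(1-p)$ below that of MMI on two independent groups of density $p$. In particular $\Delta(p)\ge\gamma_0p(1-p)$.
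\end{enumerate}
Hence, for fixed $p\in(0,1)$, $\Delta(p)\to0$ in probability if and only if $N/n^2\to0$.
\end{theorem}

Part (i) is proved in Appendix~\ref{app:wishart} and part (ii) in Appendix~\ref{app:converse}. The scale can be read from Lemma~\ref{lem:cancel}. Each partner shifts $v_i$ by about $(nN)^{-1/2}$, a window holds order $n$ of them, and $|v_i|$ is about $n^{-1/2}$.

\begin{corollary}[The decomposition of a collapsed Gaussian system]
\label{cor:gauss}
Let $n\to\infty$ in one of two settings: that of Theorem~\ref{thm:wishart}, with $d,\kappa_0,K$ fixed and $\Lambda(p)\to0$ for every $p\in(0,1)$, or that of Theorem~\ref{thm:additive}, with $N=o(n^2)$. The following hold in probability over $\Sigma$, uniformly over all nonnegative PIDs.
\begin{enumerate}
\item[(i)] Assign the sources independently to $k$ groups with fixed positive probabilities. Every atom of the induced $k$-source PID differs from its MMI value by $o(1)$, in mean over the assignment.
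\item[(ii)] For two of these groups, $\dmax$ stays above a positive constant with probability tending to one, and the mean of $1-\lambda$ tends to zero.
\item[(iii)] For every fixed $k$, the atoms with $\deg\alpha\le k$ carry a vanishing fraction of $\Itot$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both settings $\Delta(p)\to0$ in probability for each $p\in(0,1)$, and $\Delta(1)=0$.

(i) A union of groups is again a random group. By Proposition~\ref{prop:conseq}(i), the redundancy at each node of the $k$-source lattice is within $o(1)$ of MMI's. The atoms are fixed linear combinations of these finitely many values.

(ii) The lower bound on $\dmax$ is proved at the end of Appendix~\ref{app:wishart}. Proposition~\ref{prop:conseq}(i) shows that the mean of $\dmax-\delta$ tends to zero.

(iii) With probability tending to one, $\Sigma$ is $30\kappa_0$-conditioned (Appendix~\ref{app:wishart}). Then $F(p)\le Cp$ for $p\le1/2$, by Eqs.~\eqref{eq:russo} and~\eqref{eq:gaussfacts}. In Proposition~\ref{prop:conseq}(iii), let $n\to\infty$ and then $p\to0$. Finally, $\Itot\ge\dmax$ is bounded below by (ii).
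\end{proof}

\begin{example}[The additive model and its estimate]
\label{ex:additive}
The additive model itself is far from collapse. Its Shannon terms are
\[
f^0(A)=-\frac12\ln\Big(1-\frac{|A|}{2n}\Big)=\sum_{k\ge1}\frac{|A|^k}{2k\,(2n)^k}.
\]
For each $k$-tuple of sources, put the mass $1/[2k(2n)^k]$ on the node whose only member is the set of its entries. This is a nonnegative PID in which disjoint groups have no redundancy, so it has zero overlap on all pairs. The term $k=1$ alone makes $1/4$ nat, or 72\% of $\Itot$, unique to single sources.

Now estimate the model with $n\ll N\ll n^2$. All $2^n$ Shannon terms are estimated with an error that tends to zero uniformly, by Eq.~\eqref{eq:DS} below. Nevertheless, no nonnegative PID of the estimate resembles the one above. On a random bisection of the sources, Hi-Fi reports in the limit a redundancy of $0$ and a synergy of $0.059$ nats. Every nonnegative PID of the $n$ sources reports $\frac12\ln\frac43=0.144$ and $\frac12\ln\frac32=0.203$ nats instead, and the share unique to single sources tends to zero.
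\end{example}

\begin{remark}[Other scales and finite alphabets]
The proofs of Theorems~\ref{thm:wishart} and~\ref{thm:additive}(i) bound the right-hand side of Eq.~\eqref{eq:main}. That side grows at most by the factor $\ell$ when $f$ is composed with a nondecreasing $\ell$-Lipschitz function that fixes $0$. For a scalar target, both bounds therefore also hold for the explained variance $1-e^{-2f}$. The right-hand side is also continuous in $f$, so the bounds carry over to sufficiently fine quantizations, where the required resolution may depend on $n$ and $\Sigma$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{What the Shannon terms identify}

Reference~\cite{VRM} separates claims that follow from the Shannon terms from claims that depend on the choice of a measure. For an isolated triplet, the overlap is of the second kind. In a collapsed system it is asymptotically of the first kind on random groups, because the Shannon terms of the other subsets determine it, and its value is MMI's. The distribution of the atoms over thresholds is then identified as well: by Proposition~\ref{prop:conseq}(ii), it is given by the learning curve $F$.

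An identified value need not describe a mechanism. Gaussian distributions have no interactions beyond pairs, and all their connected informations above second order vanish~\cite{Schneidman}. Under the hypotheses of Corollary~\ref{cor:gauss}, every nonnegative PID still assigns almost all information to synergy of unbounded degree. In Example~\ref{ex:additive}, sampling noise is enough to force this.

\subsection{Is zero overlap available as a default?}

Hi-Fi's redundancy and synergy remain valid lower bounds, and our results change nothing for a triplet considered on its own. In the systems of Corollary~\ref{cor:gauss}, however, a nonnegative PID can come close to those bounds only on a vanishing fraction of the random pairs. This includes any PID chosen to minimize the overlap.

Collapse can be diagnosed without solving the lattice equations. Every conditioning set visited by a greedy Hi-Fi search gives an upper bound on $U_i(A_p,A_q)$. Averaging such bounds over random windows bounds $\Ub$ from above, up to Monte Carlo error, and Eq.~\eqref{eq:integrated} then applies to all nonnegative PIDs at once. For plug-in estimates, it is worth reporting $N/n^2$ as well as $N/n$. In the additive model, $N/n$ governs the accuracy of the Shannon terms, while $N/n^2$ decides whether the decomposition collapses.

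\subsection{Limitations and outlook}

The collapse results are averages over groups that are drawn after the PID is fixed. They do not determine the overlap of one prescribed pair of groups or of two single sources. They also do not apply to signed decompositions, or to proposals that give up Eq.~\eqref{eq:lattice}, such as the Blackwell PID~\cite{Kolchinsky}. The condition of Theorem~\ref{thm:criterion} is shown to be necessary for the collapse of all conditional subsystems; for the whole system alone we prove only that it is sufficient. The target dimension is fixed, the range $n\ll N\ll n^2$ is treated only for the additive model, and we do not claim that the exponent $1/5$ is optimal. Since Theorems~\ref{thm:main} and~\ref{thm:criterion} hold for arbitrary distributions, a natural next step is to estimate $\Ub$ in disordered spin systems.

\appendix

\section{Proofs for Wishart systems}
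\label{app:wishart}

We treat Theorem~\ref{thm:wishart} and Theorem~\ref{thm:additive}(i) together, with $d=1$ and $\kappa_0=3$ in the second. Positive constants $c,C$ may change from line to line and depend only on the parameters named in the theorem. We may assume that $n$ is large. Put $p_1=(1+p_0)/2$.

We use three standard facts.
\begin{enumerate}
\item With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$~\cite{DS}. With the same probability, therefore,
\begin{equation}
(1-\rho)^2\,\Sigma_0\preceq\Sigma\preceq(1+\rho)^2\,\Sigma_0,\qquad\rho=\big(\sqrt{n+d}+t\big)/\sqrt N,
\label{eq:DS}
\end{equation}
provided $\rho<1$. Taking $t=\sqrt N/10$ shows that the event $\mathcal E$ that $\Sigma$ is $30\kappa_0$-conditioned has probability at least $1-2e^{-N/200}$.
\item Fix $B$, and let $S$ and $S^0$ be the covariance matrices given $X_B$ under $\Sigma$ and $\Sigma_0$. Then $NS$ is Wishart with $M=N-|B|\ge N/2$ degrees of freedom and scale $S^0$. Split its indices into sets $T$ and $J$. Given $S_{TT}$, the columns $S_{Tj}$, $j\in J$, are jointly Gaussian with means $S_{TT}(S^0_{TT})^{-1}S^0_{Tj}$ and covariance $N^{-1}S^0_{J|T}\otimes S_{TT}$. Here $S^0_{J|T}$ is the Schur complement~\cite[Theorem~3.2.10]{Muirhead}.
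\item An $\ell$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/2\ell^2}$. We also use the inequalities of Chernoff and Bernstein~\cite{BLM}.
\end{enumerate}

\subsection{Partners are abundant}

\begin{lemma}
\label{lem:pool}
Put $a=N^{-1/2}$, $b=n^{-1/2}/2$ and $L=4\sqrt d+2$. Fix $B$ with $|B|\le p_1n$, and fix $i\notin B$. With probability at least $1-Ce^{-cn}$ there are $2d$ sets of at least $cn$ sources each, such that for every unit vector $u$ one of these sets consists of $u$-partners.
\end{lemma}

\begin{proof}
Apply the second fact with $T=(Y,X_i)$ and $J=[n]\setminus(B\cup i)$, so that $S_{Tj}=(b_j,a_j)$. The matrix $S_{TT}$ has fixed dimension. By Bernstein's inequality, with probability at least $1-Ce^{-cn}$,
\begin{equation}
\big\|S_{TT}-(M/N)S^0_{TT}\big\|\le\frac1{4\kappa_0}\sqrt{n/N}.
\label{eq:STT}
\end{equation}
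Condition on such an $S_{TT}$. Its eigenvalues lie in $[1/(4\kappa_0),2\kappa_0]$. The rescaled vectors $z_j=(\sqrt n\,b_j,\sqrt N\,a_j)$, $j\in J$, are jointly Gaussian, and their joint covariance is at most $C\,\mathrm{Id}$. We now give $2d$ regions in which $z_j$ has a positive chance to fall.

\emph{The case $N\le Kn$.} Each $z_j$ has covariance at least $c\,\mathrm{Id}$. The squared norms of the means of the $S_{Tj}$ add up to at most $C$, because $S^0$ is $\kappa_0$-conditioned. So the mean of $z_j$ is bounded by $C$ for at least half of the $j\in J$. For $k=1,\dots,d$, let
\[
O_{k,\pm}=\big\{(y,x):\ |y\mp2\sqrt d\,e_k|\le1,\ 1\le x\le2\big\}.
\]
For each of these $j$, the vector $z_j$ falls in the concentric half-size copy of $O_{k,\pm}$ with probability at least $c$. Every unit vector $u$ has $\pm u_k\ge d^{-1/2}$ for some $k$ and some sign. Then $z_j\in O_{k,\pm}$ implies $\langle u,\sqrt n\,b_j\rangle\ge1$, and $j$ is a $u$-partner.

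\emph{The additive model.} Let $K$ be a large absolute constant. The first case covers $N\le Kn$, so let $N>Kn$. Here $S^0_{Tj}=(n^{-1/2},0)$. By Eq.~\eqref{eq:STT}, the mean of $S_{Tj}$ is within $N^{-1/2}/4$ of $(M/N)(n^{-1/2},0)$. The first coordinate of $z_j$ therefore has mean $1+O(K^{-1/2})$ and variance $O(1/K)$. The second has bounded mean and a variance between two positive constants that do not depend on $K$. Let
\[
O_\pm=\big\{(y,x):\ 1/2\le y\le2,\ 1\le\pm x\le2\big\}.
\]
If $K$ is large enough, $z_j$ falls in the concentric half-size copy of $O_\pm$ with probability at least $c$. Moreover, $z_j\in O_\pm$ makes $j$ a $(\pm1)$-partner.

In both cases, choose for each region $O$ a $C$-Lipschitz function $\psi$ with $0\le\psi\le\one_O$ that equals one on the half-size copy. The sum $\sum_{j\in J}\psi(z_j)$ has mean at least $cn$, and it is a $C\sqrt n$-Lipschitz function of a standard Gaussian vector. By the third fact it exceeds half its mean, except with probability $e^{-cn}$. The sets $\{j:z_j\in O\}$ are as required.
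\end{proof}

\subsection{Proof of Theorem~\ref{thm:wishart} and Theorem~\ref{thm:additive}(i)}

Put $\eta=(N/n)(\Lambda(p)+1/n)$, so that $\eta\ge1/n$. Both statements follow once we show that $\E\min\{1,\Delta(p)\}\le C\eta^{1/5}$. Let $w=\eta^{2/5}$. We may assume that $w\le p_1-p_0$, since otherwise the bound is trivial.

Fix $i$ and condition on $i\notin A_{p+w}$ and on $A_p=B$. Every other source outside $B$ then lies in $W=A_{p+w}\setminus B$ independently, with probability at least $w$, and independently of $\Sigma$. We discard three events: that $|B|>p_1n$, that Lemma~\ref{lem:pool} fails, and that one of its $2d$ sets has fewer than $cwn$ members in $W$. By Chernoff's inequality their total probability is at most $Ce^{-cwn}$. On $\mathcal E$ we have $U_i\le C$ in any case.

Outside these events and on $\mathcal E$, Lemma~\ref{lem:cancel} applies with $m=cwn$ and $ab=(nN)^{-1/2}/2$. If $|v_i(B)|\le cw\sqrt{n/N}$, it gives $U_i(B,B\cup W)\le C/(nN)$. Otherwise
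\[
U_i(B,B\cup W)\le\Phi_i(B)\le C|v_i(B)|^2\le\frac{CN}{w^2n}\,|v_i(B)|^4 .
\]
By the second fact, $v_i(B)$ is $1/N$ times a sum of $M\le N$ independent vectors with mean $v_i^0(B)$ and bounded fourth moments. Together with Eq.~\eqref{eq:gaussfacts} for $\Sigma_0$, this gives
\[
\E_\Sigma|v_i(B)|^4\le C\big(|v_i^0(B)|^4+N^{-2}\big)\le C\big(\Phi_i^0(B)^2+N^{-2}\big).
\]
Averaging over $B$ and summing over $i$, we obtain
\begin{equation}
\E\big[\Ub(p,p+w)\,\one_{\mathcal E}\big]\le C\Big(\frac1N+\frac{\eta}{w^2}+ne^{-cwn}\Big)\le C\eta^{1/5},
\end{equation}
where the last step uses $w\ge n^{-2/5}$ and $\eta\ge1/n$.

On $\mathcal E$, Eqs.~\eqref{eq:russo} and~\eqref{eq:gaussfacts} give $F'\le C$ on $[0,p_1]$. Theorem~\ref{thm:main} therefore yields $\Delta(p)\le\Ub(p,p+w)+C\sqrt w$ on $\mathcal E$, and $\sqrt w=\eta^{1/5}$. The complement of $\mathcal E$ contributes at most $2e^{-N/200}$. This proves both statements.

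\subsection{The lower bound on $\dmax$ in Corollary~\ref{cor:gauss}}

Choose $p_0<1$ at least as large as the densities of the two groups. Each term in Eq.~\eqref{eq:dmax} has the form $I(Y;X_A\mid X_B)$, where $A$ is one group and $B$ is either empty or the other group. With probability tending to one, $|B|\le p_1n$. Lemma~\ref{lem:pool}, applied with any $i\notin B$, then gives $cn$ sources $j\notin B$ with $|v_j(B)|\ge n^{-1/2}/2$. Given $B$ and $\Sigma$, each of them lies in $A$ independently, with probability at least the density of $A$. With probability tending to one, $A$ thus contains a fixed positive fraction of them. On $\mathcal E$, the second bound in Eq.~\eqref{eq:gaussfacts} shows that $I(Y;X_A\mid X_B)$ is at least a positive constant.

\section{Proof of Theorem~\ref{thm:additive}(ii)}
\label{app:converse}

Let $\Xi=\Sigma-\Sigma_0$, and let $A$ be a random group of density $p$, independent of $\Sigma$. By Eq.~\eqref{eq:DS} with $t=\sqrt n$, we have $\|\Xi\|\le C_\theta n^{-1/2}$ with probability tending to one, where $C_\theta\ge1$ depends only on $\theta$. For fixed unit vectors $x,y$, the number $x^{\mathsf T}\Xi y$ is an average of $N$ independent centered subexponential variables. By Bernstein's inequality it is $O(\sqrt{\ln n/N})$ with probability at least $1-n^{-3}$. A union bound then shows that, with probability tending to one,
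\begin{equation}
\max_j|\Xi_{jY}|=O\Big(\frac{\sqrt{\ln n}}{n}\Big),\qquad
\max_j\Big|\sum_{k\in A}\Xi_{jk}\Big|=O\Big(\sqrt{\frac{\ln n}{n}}\Big).
\label{eq:entries}
\end{equation}
We work on these events, where $\Sigma$ is $4$-conditioned for large $n$.

Let $Z\subseteq[n]$ and $j\notin Z$. The regression vector $\beta=\Sigma_{ZZ}^{-1}\Sigma_{ZY}$ satisfies
\[
\beta-n^{-1/2}\one=\Sigma_{ZZ}^{-1}\big(\Xi_{ZY}-n^{-1/2}\Xi_{ZZ}\one\big),
\]
where $\one$ is the all-ones vector on $Z$. This difference has norm $O(\|\Xi\|)$. Since $\Sigma_{jZ}=\Xi_{jZ}$, we obtain, uniformly in $Z$ and $j$,
\[
v_j(Z)=\Sigma_{jY}-\Sigma_{jZ}\beta=n^{-1/2}\Big(1-\sum_{k\in Z}\Xi_{jk}\Big)+\Xi_{jY}+O(\|\Xi\|^2).
\]
Put $\epsilon=1/(4C_\theta)^2$ and $r=\lfloor\epsilon n\rfloor$. If $|Z\triangle A|\le r$, the sum over $Z$ differs from the sum over $A$ by at most $\sqrt r\,\|\Xi\|\le1/4$. By Eq.~\eqref{eq:entries}, $v_j(Z)\ge n^{-1/2}/2$ for large $n$, and Eq.~\eqref{eq:gaussfacts} gives $\Phi_j(Z)\ge1/(128n)$. So $A$ is stable in the sense of Proposition~\ref{prop:stable}, with $\mu=1/(128n)$ and $\gamma\to\epsilon/256$. The PID of that proposition depends on $\Sigma$ alone.

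Now let $A,A'$ be independent groups of density $p$. Both are stable with probability tending to one. The ratios $|A\setminus A'|/n$ and $|A'\setminus A|/n$ tend to $p(1-p)$, and $(|A|-|A'|)/n\to0$. By Eq.~\eqref{eq:DS}, $f-f^0\to0$ uniformly, and $f^0(A)$ is a continuous function of $|A|/n$, so $f(A)-f(A')\to0$. All these limits hold in probability. Applying Eq.~\eqref{eq:stable} in both orders gives
\[
\min\{f(A),f(A')\}-I_\cap(A,A')=\min\{\Un_{A,A'},\Un_{A',A}\}\ge\frac{\epsilon}{300}\,p(1-p)
\]
with probability tending to one over $(\Sigma,A,A')$. By Markov's inequality, the conditional probability of this event given $\Sigma$ tends to one in probability. The left-hand side is always nonnegative, so the claim follows with $\gamma_0=\epsilon/512$.

\end{document}
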